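# Statistical Physics of Underparametrized ReLU Networks: Volume of the Solution Space and the Memorization Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a neural network learn the rule behind its data, and when does it memorize the noise? We answer this question at equilibrium for a Bayesian one-hidden-layer ReLU network with fixed Gaussian priors. The inputs are Gaussian, and the labels come from a linear teacher plus Gaussian noise of variance $\Delta$. The width $N$ is proportional to the input dimension $D$, and the number of examples satisfies $P/(ND\sqrt{\log D})\to\infty$.

In this regime we prove closed formulas for the exponential volume of the solution space, the free energy, the training error and the limiting distribution of the test error. At temperature $T$ the training error converges to
$$\min\Big\{\Delta,\ \max\big\{\tfrac72T,\ \Delta e^{-2R}\big\}\Big\},\qquad R=\lim\frac{ND\log D}{9P}.$$
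When $R>0$ there is a phase transition at $T_c=\frac27\Delta$. Above it, a posterior sample recovers the teacher. Below it, the network memorizes a finite fraction of the noise, although it has far fewer weights than examples.

## 1 Introduction

### 1.1 Motivation

Kernel renormalization describes Bayesian networks whose width is comparable to the size of the dataset [LS21, PAP+23]. Ariosto's thesis [Ari25] raises two questions about much larger datasets.

The first comes from simulations with random labels. The training loss follows a curve common to different widths, and the thesis notes that explaining it requires a theory for $P/N\gg1$.

The second is when a network is forced to learn a linear teacher instead of memorizing. The thesis approaches this through the volume of the solution space. For $P$ much larger than the number of weights, its estimate rests on a Gaussian approximation that it describes as less controlled.

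Both questions lead to one object: *the prior volume of the networks that reach a given training error on noisy data, in the underparametrized regime*. We compute it here.

### 1.2 Organization and main results

**Section 2** defines the model and states the two theorems. If a network is to reduce the error from $\Delta$ to $E$, it must store $\frac12\log(\Delta/E)$ nats per example. Our main result is that every stored nat costs exactly $7/2$ nats of prior volume.

The constant has a simple origin. Three almost parallel neurons form a thin tent of width $\delta$, and choosing its direction stores $D\log(1/\delta)$ nats. To preserve the tent, two neurons must be placed with precision $\delta$ and the third with precision $\delta^{3/2}$. The volume is therefore $\delta^{7D/2}$.

**Section 3** shows that tents fit the noise without wasting information. **Section 4** shows that no other arrangement of neurons is cheaper. **Section 5** derives the equilibrium properties, and **Section 6** discusses the limitations.

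## 2 Bayesian networks beyond the interpolation threshold

### 2.1 Setting

The student is
$$f_\vartheta(x)=\frac1{\sqrt N}\sum_{k=1}^N v_k\Big(\frac{W_k\cdot x}{\sqrt D}\Big)_+,\qquad \vartheta=(v,W).$$
Under the prior $\pi$ all weights are independent centred Gaussians. Their variances are $1/\lambda_1$ for $v$ and $1/\lambda_0$ for $W$, with $\lambda_0,\lambda_1>0$ fixed.

The examples are independent, with $x^\mu\sim\mathcal N(0,I_D)$ and $y^\mu=\mathbf t\cdot x^\mu+\xi^\mu$. The noise $\xi^\mu\sim\mathcal N(0,\Delta)$ is independent of the inputs, $\Delta>0$ is fixed, and $|\mathbf t|$ is bounded. Random labels correspond to $\mathbf t=0$.

Write $g_\vartheta(x)=f_\vartheta(x)-\mathbf t\cdot x$. The training error, the volume and the partition function are
$$\epsilon_t(\vartheta)=\frac1P\sum_\mu\big(\xi^\mu-g_\vartheta(x^\mu)\big)^2,\qquad V(E)=\pi(\epsilon_t\le E),\qquad Z=\int e^{-P\epsilon_t/2T}d\pi .$$
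The posterior at temperature $T>0$ is $Z^{-1}e^{-P\epsilon_t/2T}d\pi$.

We let $D\to\infty$ with
$$N\asymp D,\qquad \frac{P}{ND\sqrt{\log D}}\to\infty,\qquad \frac{ND\log D}{9P}\to R\in[0,\infty], \tag{2.1}$$
and set $E_{\min}=\Delta e^{-2R}$.

### 2.2 Earlier results

**Proportional datasets.** Recent physics work refines kernel renormalization [BKZ+26] and predicts the condensation of a few hidden units at large load [TF26]. In the Bayes-optimal setting, a rigorous reduction to a generalized linear model holds for $P=o(D^{3/2})$ [CTBB25].

**Quadratic datasets.** For $P\asymp ND$, Bayes-optimal formulas are available for quadratic activations [MTM+24], and replica predictions cover general ones [BCN+25]. Random labels have been studied with replicas [NO24] and with a Gaussian model of the landscape [MU25]. We know of no earlier rigorous free energy for the model above in regime (2.1).

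**Memorization.** Counting arguments limit the number of storable binary labels to the number of weights times a logarithm [MD89, MZ22]. Memorization by thin slabs goes back to Baum [Bau88]; see [BELM20] for ReLU units. Narrow bumps are also known to gain a logarithmic factor when fitting noise [HHT+01].

### 2.3 Volume, training error and generalization

**Theorem 2.1 (Volume of the solution space).** Assume (2.1) and fix $E>0$. In probability,
$$\frac1P\log V(E)\longrightarrow\begin{cases}\frac74\log\min\{1,E/\Delta\},&E>E_{\min},\\[2pt]-\infty,&E<E_{\min}.\end{cases}$$

**Theorem 2.2 (Equilibrium).** Assume (2.1), fix $T>0$, and let
$$E_*=\min\big\{\Delta,\max\{\tfrac72T,E_{\min}\}\big\}.$$
Draw $\vartheta$ from the posterior. The following hold in probability.

1. $\frac1P\log Z\to-\frac{E_*}{2T}+\frac74\log\frac{E_*}{\Delta}$.
2. $\epsilon_t(\vartheta)\to E_*$.
3. The law of $f_\vartheta(x)-\mathbf t\cdot x$ over a fresh input $x$ converges weakly to $\mathcal N(0,\Delta-E_*)$.
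4. Suppose $0<R<\infty$ and $\frac72T\le E_{\min}$. After projection on a subspace of codimension $o(D)$, all but $o(N)$ rows of $W$ can be grouped into triples. The three lines of each triple make angles at most $D^{-1/3+o(1)}$.

For $0<R<\infty$ there are three phases.

| Phase | Temperature | Training error |
|---|---|---|
| Learning | $T\ge\frac27\Delta$ | $\Delta$ |
| Memorizing | $\frac27E_{\min}<T<\frac27\Delta$ | $\frac72T$ |
| Saturated | $T\le\frac27E_{\min}$ | $\Delta e^{-2R}$ |

By part 3 and Fatou's lemma, the generalization gap is at least $2(\Delta-E_*)-o(1)$.

### 2.4 Conventions

Put $L=\log D$ and $r(E)=\frac12\log(\Delta/E)$. We often use that $ND\sqrt L=o(P)$. The constants $C,c>0$ depend only on fixed parameters. *Negligible* means smaller than every power of $1/D$. The standard Gaussian density is $\varphi$, and $X$ denotes the training inputs.

Two elementary estimates are used repeatedly. If $b$ is uniform on $S^{d-1}$ and $F$ is a subspace of dimension at most two, then
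$$\Pr(\operatorname{dist}(b,F)\le\eta)\le(C\eta)^{d-2}. \tag{2.2}$$
Next, the event $\mathcal A=\{|\xi|^2\ge\Delta P-P^{2/3}\}$ has probability tending to one. On it the density of $\xi$ is at most $(2\pi e\Delta)^{-P/2}e^{o(P)}$. Multiplying by the volume of a ball gives, uniformly in $h\in\mathbb R^P$,
$$\Pr\big(\mathcal A,\ |\xi-h|^2\le EP\big)\le e^{-r(E)P+o(P)}. \tag{2.3}$$

In Sections 3 and 4 we assume $R>0$, so that $P=O(NDL)$.

## 3 Planted approach: a lower bound on the volume

**Proposition 3.1.** Let $E_{\min}<E<\Delta$ and $\eta>0$. With probability tending to one,
$$V(E+\eta)\ge\exp\big\{-(\tfrac72r(E)+\eta)P\big\}.$$

We generate artificial labels from a random network of tents and show that they are close in law to pure noise. The decreasing amplitudes and the successive decoding are borrowed from sparse superposition codes [JB14]. The passage from a good code to an almost Gaussian output follows an idea used in [PV14].

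### 3.1 A network of tents

Write $r=r(E)$ and fix $r<r_1<r_2<R$. Set
$$\delta=D^{-1/3},\qquad n=\lceil3r_2P/(DL)\rceil .$$
For large $D$ we have $N/\sqrt L\le n\le(N-2)/3$.

Split the input as $x=(u,\bar x)$, where $u$ has $\lceil L\rceil$ coordinates and $\bar x\in\mathbb R^d$. Assign the coordinates of $u$ cyclically to $i=1,\dots,n$, and call $u_{(i)}$ the one assigned to $i$. For a unit vector $w$ define
$$\phi_i(w,x)=A_i\big(\delta|u_{(i)}|-|w\cdot\bar x|\big)_+ .$$
Three neurons compute this tent, because $(|a|-|z|)_+=(z+a)_++(z-a)_+-2z_+$.

Let $\Delta_i=\Delta e^{-2r(i-1)/n}$, and choose $A_i>0$ so that $\mathbb E\phi_i^2=p_i:=\Delta_i-\Delta_{i+1}$. Then
$$p_i/\Delta_i\sim2r/n,\qquad A_i^2\asymp\frac1{n\delta^3}=\frac Dn .$$

Draw independent pairs $\omega_i=(s_i,w_i)$, with $s_i$ a fair sign and $w_i$ uniform on the sphere. Put $\phi_i=\phi_i(w_i,\cdot)$ and
$$g=\sum_is_i\phi_i,\qquad Y^\mu=g(x^\mu)+\sqrt E\,z^\mu,$$
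with independent standard Gaussians $z^\mu$.

**Lemma 3.2.** The mutual information satisfies $I(\omega;Y\mid X)\ge rP-o(P)$.

#### Details: successive decoding

By the chain rule it suffices to prove, uniformly in $i$,
$$I(\omega_i;Y\mid X,\omega_{<i})\ge(1-o(1))\,rP/n. \tag{3.1}$$

For one example let $\varrho=Y-\sum_{l<i}s_l\phi_l$ be the residual. For a candidate $o=(s,w)$ define
$$\bar\phi(w,x)=\phi_i(w,x)-\mathbb E[\phi_i(w,x)\mid u],\qquad \zeta_o=s\,\bar\phi(w,x)\,\varrho/\Delta_i .$$

Given $x$, the terms $s_l\phi_l$ are independent and symmetric. They satisfy
$$|\phi_l|\le A_l\delta|u_{(l)}|,\qquad \mathbb E[\phi_l^2\mid x]\le \frac{C|u_{(l)}|^3\sqrt d}{n|\bar x|}.$$
By Rosenthal's inequality, every moment of $\varrho$ is bounded uniformly in $D$. Hence the event $\mathcal B=\{|\varrho|\le D^{1/10},\ |u_{(i)}|\le L\}$ fails with negligible probability. On $\mathcal B$ we have $\sup_o|\zeta_o|=o(1)$.

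Define the score and its capped version by
$$S(o)=\sum_\mu\log\big(1+\zeta_o^\mu\mathbf 1_{\mathcal B^\mu}\big),\qquad \bar S=\min\{S,\ r_1P/n\}.$$
By the Donsker–Varadhan inequality, the left side of (3.1) is at least
$$\mathbb E\bar S(\omega_i)-\mathbb E\log\int e^{\bar S(o)}do, \tag{3.2}$$
where $do$ is the law of $\omega_i$. We write $\mathbb E_\omega$ for the expectation given all of $\omega$.

*A correlation bound.* Let $\varphi_\rho$ be the standard bivariate Gaussian density with correlation $\rho$. Uniformly on the plane,
$$\big|\tfrac12(\varphi_\rho+\varphi_{-\rho})-\varphi_0\big|\le C\rho^2/\sqrt{1-\rho^2}.$$
Given $u$, a tent is an even function of $w\cdot\bar x$ with Lebesgue integral $A_l\delta^2u_{(l)}^2$. With $\rho_l=w\cdot w_l$, it follows that
$$\big|\mathbb E_\omega[\bar\phi(w,x)\phi_l]\big|\le\frac{C\delta}{n}\,\frac{\rho_l^2}{\sqrt{1-\rho_l^2}} . \tag{3.3}$$

*The true candidate.* Outside an event of negligible probability, $|w_l\cdot w_{l'}|\le D^{-1/3}$ for all $l\ne l'$. The joint density of any two or three projections $w_l\cdot\bar x$ is then bounded. Near the origin it is asymptotic to the product of the marginals.

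Write $\bar\phi=\bar\phi(w_i,\cdot)$. We have $\mathbb E_\omega\bar\phi\phi_i=\mathbb E_\omega\bar\phi^2\sim p_i$. Together with (3.3) and $\mathbb E\sum_{l\neq i}(w_i\cdot w_l)^2=O(1)$, this gives $n\,\mathbb E_\omega\zeta_{\omega_i}\to2r$ in $L^1$.

For the second moment, expand $\varrho^2$. There are four kinds of terms.

- The noise contributes $(1+o(1))Ep_i$.
- For $l>i$, the term $\mathbb E_\omega\bar\phi^2\phi_l^2$ is $(1+o(1))p_ip_l$ if the two tents use different coordinates of $u$. It is $O(n^{-2})$ for the remaining $O(n/L)$ indices.
- The term $\mathbb E_\omega\bar\phi^2\phi_i^2$ is $O(1/(n^2\delta))=o(1/n)$.
- For distinct $l,l'>i$, the cross terms satisfy $\mathbb E_\omega\bar\phi^2\phi_l\phi_{l'}=O(\delta/n^2)$ and $\mathbb E_\omega\bar\phi^2\phi_i\phi_l=O(n^{-2})$. They carry orthogonal random signs, so their sum is $O(\delta/n+n^{-3/2})$ in $L^2$.

Since $E+\sum_{l>i}p_l=\Delta_{i+1}$, we obtain $n\,\mathbb E_\omega\zeta_{\omega_i}^2\to2r$ in $L^1$.

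Given $\omega$, the score is a sum of $P$ independent terms, and $\log(1+\zeta)=\zeta-\frac12\zeta^2(1+o(1))$ on $\mathcal B$. Its conditional variance has mean $O(P/n)$, and $P/n\to\infty$. Therefore $nS(\omega_i)/P\to r$ in $L^1$. Because $r_1>r$, the same holds for $\bar S$.

*The other candidates.* Call $o$ *near* if $\sqrt{1-\rho_l^2}\le\delta L$ for some $l$. By (2.2), near candidates have measure at most
$$n(C\delta L)^{d-2}=e^{-(1-o(1))DL/3}\le e^{-r_1P/n}.$$
They contribute at most $1$ to the integral in (3.2).

For every other candidate, (3.3) and Cauchy–Schwarz give
$$\mathbb E_\omega[\zeta_o\mathbf 1_{\mathcal B}]\le\frac{C}{nL}\Big\|\sum_lw_lw_l^\top\Big\|+C\big(\mathbb E_\omega\varrho^2\mathbf 1_{\mathcal B^c}\big)^{1/2}=:\beta(\omega).$$
Thus $\mathbb E_\omega e^{S(o)}\le e^{P\beta(\omega)}$. Since $n=O(d)$, the operator norm has bounded mean, so $\mathbb E\beta=O(1/(nL))$. By Jensen's inequality, the second term of (3.2) is at most $\log2+P\,\mathbb E\beta=o(P/n)$. This proves (3.1). ∎

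### 3.2 From planted labels to a volume

*Proof of Proposition 3.1.* Because $\mathbb Eg^2=\Delta-E$,
$$\mathbb E_X\,\mathrm{KL}\big(\mathrm{Law}(Y\mid X)\,\|\,\mathcal N(0,\Delta I)\big)=rP-I(\omega;Y\mid X)=o(P).$$
Talagrand's inequality [Tal96] states that $\mathcal W_2^2(\nu,\mathcal N(0,\Delta I))\le2\Delta\,\mathrm{KL}(\nu\|\mathcal N(0,\Delta I))$ for every law $\nu$. Apply it given $X$. This couples $(X,\omega,Y)$ with a noise vector $\xi$ independent of $X$, so that $\mathbb E|\xi-Y|^2=o(P)$. Consequently
$$\frac1P\sum_\mu\big(\xi^\mu-g(x^\mu)\big)^2\to E\quad\text{in probability}. \tag{3.4}$$
The coupling leaves $\omega$ independent of $X$.

We now define a Gaussian measure $Q_\omega$ on the weights. Let $e_{(i)}$ be the coordinate vector of $u_{(i)}$. Tent $i$ receives readouts $\sqrt N s_iA_i(1,1,-2)$ and rows
$$W'=\sqrt D(w_i+\delta e_{(i)})+\tfrac\delta LG_1,\qquad W''=\sqrt D(w_i-\delta e_{(i)})+\tfrac\delta LG_2,\qquad W'''=\tfrac{W'+W''}2+\tfrac{\delta^{3/2}}LG_3 .$$
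The $G_a$ are standard Gaussian vectors, drawn independently for each tent.

Two further neurons, with rows $\pm\sqrt D\,\mathbf t$ and readouts $\pm\sqrt N$, compute the teacher. The unused neurons have standard Gaussian rows and zero readouts. Finally, add independent Gaussian noise of size $D^{-3}$ to every readout and to the two teacher rows.

Let $\chi_a=G_a\cdot x/\sqrt D$. The function $(z_1)_++(z_2)_+-(z_1+z_2)_+$ is Lipschitz and vanishes unless $z_1z_2<0$. So the perturbation of the rows changes tent $i$ by at most
$$\frac{CA_i\delta}{L}(|\chi_1|+|\chi_2|)\,\mathbf 1\big\{|w_i\cdot\bar x|\le\delta(|u_{(i)}|+|\chi_1|+|\chi_2|)\big\}+\frac{2A_i\delta^{3/2}}L|\chi_3| .$$
This has second moment $O(A_i^2\delta^3/L^2)=O(1/(nL^2))$. The signs $s_i$ make the changes of different tents orthogonal. Averaging over $x$, $\omega$ and $\vartheta\sim Q_\omega$ therefore gives $\mathbb E(g_\vartheta-g)^2=O(L^{-2})$. We also have $\mathbb E|\vartheta|^2=O(ND)$.

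By (3.4), with probability tending to one, $Q_\omega$ gives mass at least $1/2$ to
$$\{\epsilon_t\le E+\eta,\ |\vartheta|^2\le ND\sqrt L\}.$$
On this set the prior density is at least $e^{-o(P)}$. The density of $Q_\omega$ is everywhere at most
$$\delta^{-7nD/2}e^{O(ND\log L)}=e^{\frac72r_2P+o(P)} .$$
Taking $r_2$ close to $r$ finishes the proof. ∎

## 4 Geometric approach: an upper bound on the volume

We attach to each network a complexity $\Sigma(\vartheta)$ that measures how tightly its neurons cluster. We then show that complexity $\Sigma$ costs prior volume $e^{-5\Sigma/2}$, and that such a network stores at most $\Sigma$ nats. Both statements hold up to $o(P)$ in the exponent.

Let $\Theta=\{|\vartheta|^2\le PL\}$, so that $\pi(\Theta^c)\le e^{-cPL}$. We use the scales
$$K=e^{\sqrt L},\qquad\delta_j=K^{-j},\qquad J=\lfloor\sqrt L/3\rfloor,\qquad q=\lceil20\sqrt L\rceil .$$
For large $D$, these satisfy $\delta_J\le KD^{-1/3}$, $K^{-q}\le D^{-20}$ and $2^q\le K^{14}$.

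### 4.1 Gaussianity after removing a few directions

For a subspace $U$, let $W_k^\perp$ be the projection of $W_k$ on $U^\perp$. Put
$$a_k=\frac{v_k|W_k^\perp|}{\sqrt{ND}},\qquad b_k=\frac{W_k^\perp}{|W_k^\perp|}.$$
On $\Theta$ we have $\sum_k|a_k|\le CDL^2$.

**Lemma 4.1.** There is a deterministic family of $e^{O(ND)}$ subspaces of dimension $O(D/L)$ with the following property. For every $\vartheta\in\Theta$, some member $U$ satisfies
$$\sum_k|a_k|\,b_kb_k^\top\preceq L^3I. \tag{4.1}$$

*Proof.* For each subspace fix a $\frac14$-net of its unit sphere, with at most $9^D$ points. Start from $U=\{0\}$. If (4.1) fails, some $e$ in the net of $U^\perp$ has $\sum|a_k|(b_k\cdot e)^2\ge L^3/2$.

Adding $e$ to $U$ multiplies $|a_k|$ by $\sqrt{1-(b_k\cdot e)^2}$, so it lowers $\sum|a_k|$ by at least $L^3/4$. The procedure stops after $O(D/L)$ steps. ∎

We fix this choice of $U$ for each $\vartheta$, and remove from $\Theta$ the null set where some $W_k$ lies in a member of the family. Given the component of $x$ in $U$, the function $g_\vartheta$ takes the form
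$$G(z)=\text{affine}+\sum_ka_k(b_k\cdot z-c_k)_+ ,$$
with $z$ standard Gaussian in $U^\perp$. Let $\varsigma^2=\operatorname{Var}G$. All estimates below are uniform in the thresholds $c_k$.

Let $O_\tau$ be the Ornstein–Uhlenbeck semigroup in $z$. The next lemma is a second-order Poincaré argument in the spirit of [Cha09].

**Lemma 4.2.** If $\varsigma\ge K^3$, then $\Pr(|G|\le\varsigma/K)\le CL^4/K$.

*Proof.* Put $G_\tau=O_\tau G-\mathbb EG$ and $\Gamma_\tau=|\nabla G_\tau|^2$. Integration by parts gives
$$\partial_\tau\mathbb EG_\tau^2=-2\mathbb E\Gamma_\tau,\qquad\partial_\tau\mathbb Ee^{isG_\tau}=s^2\,\mathbb E[\Gamma_\tau e^{isG_\tau}].$$
Differentiate $e^{-s^2(\varsigma^2-\mathbb EG_\tau^2)/2}\,\mathbb Ee^{isG_\tau}$ and integrate over $\tau\in(0,\infty)$. This yields
$$\big|\mathbb Ee^{isG_0}-e^{-s^2\varsigma^2/2}\big|\le s^2\int_0^\infty(\operatorname{Var}\Gamma_\tau)^{1/2}d\tau .$$

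By (4.1), the Hessian of $G_\tau$ has operator norm at most $CL^3e^{-\tau}\tau^{-1/2}$. The Poincaré inequality then gives
$$(\operatorname{Var}\Gamma_\tau)^{1/2}\le CL^3e^{-\tau}\tau^{-1/2}(\mathbb E\Gamma_\tau)^{1/2}.$$
For $\tau\le D^{-6}$ use $\Gamma_\tau\le D^4$. For larger $\tau$ use Cauchy–Schwarz and $\int\mathbb E\Gamma_\tau\,d\tau=\varsigma^2/2$. The integral is thus at most $CL^4\varsigma$.

Esseen's concentration inequality now gives
$$\Pr(|G|\le h)\le Ch\int_{|s|\le1/h}|\mathbb Ee^{isG}|\,ds\le\frac{Ch}\varsigma+\frac{CL^4\varsigma}{h^2}.$$
Take $h=\varsigma/K$. ∎

### 4.2 Clusters and their volume

Measure the distance between neurons by $\min_\pm|b_k\pm b_l|$. For $1\le j\le J$, join the neurons at distance at most $\delta_j$. The connected components are the *clusters of level $j$*. At level $0$ there is a single cluster.

**Definition.** A cluster of level $j$ is *bound* in either of two cases:

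- it has at least four neurons;
- it has exactly three neurons and $s_{\min}\le\delta_j^{3/2}\delta_i^{-1/2}$.

Here $s_{\min}$ is the least singular value of the three vectors $b_k$, and $i$ is the first level at which this triple is a cluster.

The ancestors of a bound cluster are bound. The *depth* $j_k\in\{0,\dots,J\}$ of neuron $k$ is the last level at which its cluster is bound.

Let $m$ be the number of bound clusters, summed over the levels $1,\dots,J$. Each level has at most $N/3$ of them. We define
$$\Sigma(\vartheta)=mD\sqrt L\ \le\ NDL/9. \tag{4.2}$$

Fix a rooted minimum spanning tree of the neurons. By Kruskal's algorithm, its restriction to a cluster of level $j\geq1$ is connected and has edges of length at most $\delta_j$. Let $i_k$ be the last level at which $k$ shares a cluster with its parent, with $i_k=0$ for the root.

For $j\ge1$, each cluster of level $j$ has exactly one neuron with $i_k<j$, which we call its *top*. Therefore
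$$\sum_k(j_k-i_k)_+=m. \tag{4.3}$$

**Lemma 4.3.** Uniformly in $h\ge0$, we have $\pi(\vartheta\in\Theta:\Sigma\ge h)\le e^{-\frac52h+o(P)}$.

*Proof.* Take a union bound over $U$, the tree, the levels $i_k$ and the depths $j_k$. There are $e^{o(P)}$ choices. For fixed $U$, the $b_k$ are independent and uniform on the sphere of a space of dimension $d=D-O(D/L)$.

Reveal the neurons from the root. By (2.2), the condition on neuron $k$ has probability at most $(CK^{-i_k})^{d-2}$. We say that its edge has exponent $i_k$.

A triple that is bound exactly at the levels $i,\dots,j$ is treated differently. Its two lower neurons lie within $2\delta_j$ of the top. Take a unit coefficient vector that realizes $s_{\min}\le1/K$. It gives one of the lower neurons a coefficient of size at least $1/4$, so that neuron is within $4s_{\min}$ of the span of the other two.

Reveal that neuron last. Given the top, the triple has probability at most
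$$2\,(C\delta_j)^{d-2}\big(C\delta_j^{3/2}\delta_i^{-1/2}\big)^{d-2}.$$
This corresponds to exponent $j$ for each of its two edges, plus an extra $(j-i)/2$.

Now add the exponents level by level. A cluster of level $l$ with at least four neurons contains at least three edges of exponent at least $l$. A bound triple contributes $2$ at each level where it is bound, and a further $\frac12$ at all of these levels but one. The total exponent is therefore at least $\frac52m-N$.

The probability is at most $C^{ND}K^{-(d-2)(5m/2-N)}=e^{-\frac52\Sigma+o(P)}$. ∎

### 4.3 Clusters that are not bound have no fine structure

Let $\mathcal H_\delta(h)$ be the squared Gaussian $L^2$ norm of the Hermite components of $h$ of degree at least $\delta^{-2}$.

For standard Gaussians $Z,Z'$ with correlation $\rho\ge0$,
$$\Pr(Z>c\ge Z')=\int_\rho^1\varphi_t(c,c)\,dt\le C\varphi(c)\sqrt{1-\rho}.$$
Take $\rho=1-\delta^2$, and note that the step is the derivative of the ReLU. For $\delta\le1/2$ this gives
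$$\mathcal H_\delta\big(\mathbf 1\{Z>c\}\big)\le C\varphi(c)\,\delta,\qquad\mathcal H_\delta\big((Z-c)_+\big)\le C\varphi(c)\,\delta^3. \tag{4.4}$$

**Lemma 4.4.** Let $h=\sum a_k(b_k\cdot z-c_k)_+$ have at most three terms, with $\sum|a_k|\le D^2$, and let $\delta'\le\delta\le1/K$. Put
$$\kappa=\frac{\delta'}{\delta}\ \text{ for one or two terms},\qquad\kappa=\frac{\delta'^3}{\delta\min(\delta,s_{\min})^2}\ \text{ for three terms}.$$
If $\kappa\le1$, then $\mathcal H_{\delta'}(h)\le K^{60}\kappa\,\mathcal H_\delta(h)+D^{-10}$.

#### Details: the jump across a group of neurons

A term with $|c_k|>L$ differs negligibly from an affine function, so we drop it. Changing the sign of $(b_k,c_k)$ changes $h$ by an affine function, so we may orient each term freely.

Let $d_{kl}=\min_\pm|(b_k,c_k)\pm(b_l,c_l)|$. If $\rho=b_k\cdot b_l\ge0$, then
$$d_{kl}\le CL\sqrt{1-\rho^2+(\rho c_k-c_l)^2}. \tag{4.5}$$

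There are at most three distances. Hence some $\eta\in\{\delta K^{-2},\delta K^{-4},\delta K^{-6},\delta K^{-8}\}$ has none of them in $(\eta/K,\eta K)$. The relation $d_{kl}\le\eta/K$ then splits the terms into groups.

Fix a group with first term $(b,c)$, and orient its terms alike. Let $\ell(z)=\sum a_k(b_k\cdot z-c_k)$, summed over the group, and put
$$M^2=\eta^2(b\cdot\nabla\ell)^2+|\nabla\ell-(b\cdot\nabla\ell)b|^2+\ell(cb)^2 .$$
We first show that
$$\varphi(c)\,\eta\,M^2\le K^{30}\,\mathcal H_\delta(h)+D^{-70}. \tag{4.6}$$

Consider the slab $\mathcal S=\{\eta/3\le b\cdot z-c\le2\eta/3\}$ and the finite difference
$$\mathcal Dh(z)=\sum_{i=0}^q(-1)^i\binom qih(z-i\eta b).$$
Given $z\in\mathcal S$, two things hold with probability $1-o(1)$.

- The point $z$ is on the positive side of every hyperplane of the group, and the other $q$ points are on the negative side. Indeed, the preactivations of the group differ by $O(L\eta/K)$.
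- No other hyperplane meets the segment through these points. By (4.5), given $b\cdot z$, its preactivation is Gaussian with root mean square at least $\eta K/(CL)$. It therefore falls in $[-q\eta,q\eta]$ with probability $O(qL/K)$.

When both hold, $\mathcal Dh(z)=\ell(z)$. On $\mathcal S$, the coordinate $b\cdot z$ has density comparable to the uniform one, and the other coordinates are Gaussian. So the conditional $L^2$ and $L^4$ norms of $\ell$ are both comparable to $M$. It follows that
$$\mathbb E[(\mathcal Dh)^2\mathbf 1_{\mathcal S}]\ge C^{-1}\varphi(c)\,\eta M^2 .$$

For an upper bound, split $h$ at Hermite degree $\delta^{-2}$. Shifts of size at most $q\eta$ change the Gaussian density on $\mathcal S$ by a bounded factor. The high part thus contributes at most $C4^q\mathcal H_\delta(h)$.

The low part $p$ satisfies $\|\partial_b^qp\|_2\le\delta^{-q}D^2$. It contributes at most $C(\eta/\delta)^{2q}D^4\le CD^{-76}$. This proves (4.6).

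*Three terms.* Write the coefficients of a group as $a=(a_1,a')$. The component of $\nabla\ell$ orthogonal to $b$ has norm at least $s_{\min}|a'|$. Also $|b\cdot\nabla\ell|\ge|a_1|-2|a'|$. Hence $M\ge C^{-1}\min(\eta,s_{\min})|a|$.

By (4.4), the group has $\mathcal H_{\delta'}\le C\varphi(c)\delta'^3|a|^2$. Combine this with (4.6) and $\eta\ge\delta K^{-8}$, and add the groups.

*One or two terms.* A group with one term has $M=\eta|a_1|$, and the same argument applies.

For a group with two terms, (4.5) gives $M\ge C^{-1}\big(\eta|a_1+a_2|+|a_2|d_{12}/L\big)$. Join $b_1$ to $b_2$ by a geodesic $b(t)$, and $c_1$ to $c_2$ by a segment $c(t)$. Then
$$h=(a_1+a_2)(b_1\cdot z-c_1)_++a_2\int_0^1\big(\dot b(t)\cdot z-\dot c(t)\big)\,\mathbf 1\{b(t)\cdot z>c(t)\}\,dt .$$
Since $\dot b(t)\perp b(t)$, the two factors of the integrand are independent. So (4.4) gives
$$\mathcal H_{\delta'}(h)\le C\varphi(c)\big(\delta'^3(a_1+a_2)^2+\delta'a_2^2d_{12}^2\big).$$
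Comparing with (4.6) proves the lemma. ∎

We now smooth each neuron slightly below the scale of its depth. Let $G^{(j)}$ be the sum of the neurons of depth $j$, and define
$$\tilde G=G-\sum_{j=0}^J(I-O_{\tau_j})^qG^{(j)},\qquad\tau_j=\delta_{j+101}^2 .$$

**Lemma 4.5.** $\|G-\tilde G\|_2\le K^{-5}(1+\varsigma)$.

*Proof.* The operator $(I-O_{\tau_j})^q$ is a contraction. On degrees below $\delta_{j+100}^{-2}$ its norm is at most $K^{-2q}\le D^{-40}$. It therefore suffices to bound $\mathcal H_{\delta_{j+100}}(G^{(j)})$ for each $j$.

*The case $j=J$.* By (4.1), any tensors $B_k$ satisfy $\|\sum a_kb_k\otimes B_k\|^2\le L^3\sum|a_k|\|B_k\|^2$. Apply this in each Hermite degree and use (4.4):
$$\mathcal H_{\delta_{J+100}}(G^{(J)})\le CL^3\cdot DL^2\cdot\delta_{J+100}^3\le K^{-290}.$$

*The case $j<J$.* In degree $p$, two neurons at distance $\delta$ have correlation at most $e^{-p\delta^2/2}$. So distinct clusters of level $l$ are orthogonal, up to negligible terms, in degrees at least $\delta_{l+1}^{-2}$. Writing $G_{\mathcal C}$ for the sum over a cluster,
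$$\sum_{\mathcal C\text{ of level }l}\mathcal H_{\delta_{l+1}}(G_{\mathcal C})\le\varsigma^2+1. \tag{4.7}$$

The neurons of depth $j$ form a union of clusters of level $j+1$, none of which is bound. Up to a negligible error, $\mathcal H_{\delta_{j+100}}(G^{(j)})$ is the sum of their contributions. Apply Lemma 4.4 to each of them with $\delta'=\delta_{j+100}$.

- For one or two neurons take $\delta=\delta_{j+2}$. Then $\kappa=K^{-98}$.
- For a triple that first appeared at level $i\le j+1$ take $\delta=\delta_{i+1}$. Since $s_{\min}>\delta_{j+1}^{3/2}\delta_i^{-1/2}$, we get $\kappa\le(\delta'/\delta_{j+2})^3\le K^{-98}$.

By (4.7), used once for each level, the sum is at most $CJK^{-38}(1+\varsigma^2)$. Taking square roots and summing over $j$ finishes the proof. ∎

### 4.4 Complexity bounds the stored information

**Proposition 4.6.** Fix $E<\Delta$ and $0<r<r(E)$. With probability tending to one, every $\vartheta\in\Theta$ with $\epsilon_t\le E$ has $\Sigma(\vartheta)>rP$.

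#### Details: polynomial charts

*Step 1: smoothing preserves the clipped output.* Let $[\,\cdot\,]_A$ denote clipping to $[-A,A]$, with $A$ fixed. Let $\tilde g_\vartheta(x)$ be $\tilde G$, regarded as a function of the whole input.

If $\varsigma\le K^3$, Lemma 4.5 gives $|G-\tilde G|\le1/K$ outside probability $CK^{-2}$. If $\varsigma>K^3$, Lemmas 4.2 and 4.5 show that $G$ and $\tilde G$ have the same sign and exceed $A$ in size, outside probability $CL^4/K$. In both cases
$$\Pr_x\big(|[g_\vartheta]_A-[\tilde g_\vartheta]_A|>1/K\big)\le K^{-1/2}. \tag{4.8}$$

*Step 2: few charts describe all smoothed networks.* Let $W_k^U$ be the projection of $W_k$ on $U$, and let $\tau=\tau_{j_k}$. The smoothed neuron $k$ equals
$$\sum_{i=1}^q(-1)^{i+1}\binom qi\frac{v_k}{\sqrt{ND}}\,\mathbb E_Z\Big(|W_k^\perp|\big(e^{-i\tau}b_k\cdot x+\sqrt{1-e^{-2i\tau}}\,Z\big)+W_k^U\cdot x\Big)_+ . \tag{4.9}$$
A *chart* records three pieces of data:

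- the subspace $U$, the tree, and the integers $i_k$ and $j_k$;
- the quantities $v_k$, $|W_k^\perp|$ and $W_k^U$, rounded to accuracy $D^{-10}$;
- vectors $\hat b_k$ with $|b_k-\hat b_k|\le\delta_{j_k+103}$.

The first two allow $e^{O(ND)}$ choices, because $\dim U=O(D/L)$.

Choose the $\hat b_k$ from the root down. The parent of $k$ has depth at least $\min(i_k,j_k)$. So, up to sign, $b_k$ lies within $3\delta_{\min(i_k,j_k)}$ of the vector chosen for its parent. A volumetric net leaves at most $(CK^{103+(j_k-i_k)_+})^D$ choices for $\hat b_k$.

By (4.3), the networks with $\Sigma\le rP$ therefore need at most $e^{rP+o(P)}$ charts.

In a chart, insert the rounded values in (4.9). Then replace it by its Taylor polynomial of degree $q-1$ in $y=b_k\cdot x$ around $\hat b_k\cdot x$. The $q$-th derivative of each term is at most $C\sqrt{q!}\,\tau^{-q/2}$ times its coefficient. Outside negligible probability, $|(b_k-\hat b_k)\cdot x|\le\sqrt\tau/K$ for all $k$. The total Taylor error is then at most $C2^qD^2K^{-q}$, and the rounding error is at most $1/D$.

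We obtain a function $\hat g_\vartheta$ that satisfies (4.8) with both bounds doubled. For a fixed chart and a fixed $x$, it is a polynomial of degree less than $q$ in the $ND$ coordinates of $(b_k)$.

*Step 3: counting the outputs.* Warren's bound states that $M\ge n$ polynomials of degree at most $q$ in $n$ variables realize at most $(CqM/n)^n$ sign patterns, zeros included [War68, PR93].

Fix $\eta>0$ and round $[\hat g_\vartheta(x^\mu)]_A$ to a grid of step $\eta$. By Warren's bound each chart produces $e^{O(ND\log L)}=e^{o(P)}$ vectors. Together they form a list of $e^{rP+o(P)}$ vectors that depends only on $X$.

*Step 4: passing to the training set.* The set $\{\vartheta\in\Theta:\Sigma\le rP\}$ contains a deterministic $D^{-10}$-net of size $e^{O(NDL)}$. The probability that, for some net point, the approximation fails on more than $\eta P$ inputs is at most
$$e^{O(NDL)}\,2^P\,(2K^{-1/2})^{\eta P}.$$
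This tends to zero, since $P\sqrt L\gg NDL$ by (2.1).

On $\Theta$ we have
$$|f_\vartheta(x)-f_{\vartheta'}(x)|\le2\sqrt{PL/(ND)}\,|x|\,|\vartheta-\vartheta'|. \tag{4.10}$$
So, with probability tending to one, every $\vartheta\in\Theta$ with $\Sigma\le rP$ has its clipped output within $(2A\sqrt\eta+2\eta)\sqrt P$ of the list.

Clipping is a contraction. If such a $\vartheta$ has $\epsilon_t\le E$, then $\xi$ is within
$$\sqrt{EP}+|\xi-[\xi]_A|+(2A\sqrt\eta+2\eta)\sqrt P$$
of the list. Fix $E'>E$ with $r(E')>r$. For $A$ large and then $\eta$ small, this distance is at most $\sqrt{E'P}$ with probability tending to one. By (2.3) and a union bound over the list, the probability that $\xi$ is so close tends to zero. ∎

## 5 From the volume to equilibrium

### 5.1 Volume of the solution space

*Proof of Theorem 2.1.* For $E>\Delta$, use the measure $Q_\omega$ of Section 3.2 with no tents. It gives $V(E)\ge e^{-o(P)}$ for every $R$.

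Suppose $R>0$. The remaining lower bounds follow from Proposition 3.1 and the monotonicity of $V$.

For the upper bound fix $E<\Delta$ and $0<r<r(E)$. By Proposition 4.6, with probability tending to one,
$$V(E)\le\pi(\Theta^c)+\pi(\vartheta\in\Theta:\ \Sigma>rP,\ \epsilon_t\le E).$$
The complexity does not depend on the data. By Lemma 4.3 and (2.3), the expectation of the last term on $\mathcal A$ is at most
$$\exp\{-\tfrac52rP-r(E)P+o(P)\}.$$
Apply Markov's inequality and let $r\uparrow r(E)$. The resulting exponent is $-\frac72r(E)=\frac74\log(E/\Delta)$.

If $E<E_{\min}$ we can take $r>R$. The last set is then empty by (4.2), so $V(E)\le e^{-cPL}$.

Finally suppose $R=0$. Then $\Theta$ has a $P^{-10}$-net of size $e^{O(ND\log P)}=e^{o(P)}$. By (4.10) and (2.3), with probability tending to one no point of $\Theta$ has $\epsilon_t\le E<\Delta$. ∎

### 5.2 Partition function and errors

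*Proof of Theorem 2.2.*

**Parts 1 and 2.** We have $Z\ge e^{-PE/2T}V(E)$ for every $E$. The networks with $\epsilon_t\in[E_1,E_2]$ contribute at most $e^{-PE_1/2T}V(E_2)$. Those with $\epsilon_t>2\Delta$ contribute at most $e^{-P\Delta/T}$.

Apply Theorem 2.1 on a fine finite partition of $[0,2\Delta]$. This shows that $P^{-1}\log Z$ converges to
$$\sup_{E>E_{\min}}\Big\{-\frac E{2T}+\frac74\log\min(1,E/\Delta)\Big\}.$$
The function in braces has the unique maximizer $E_*$ on $[E_{\min},\infty)$. Intervals away from $E_*$ have strictly smaller exponents, so they carry vanishing posterior mass.

**Part 3.** Let $\nu_\vartheta$ be the law of $g_\vartheta(x)$, and let $\nu_*=\mathcal N(0,\Delta-E_*)$. For a sub-probability measure $\nu$, let $p_\nu$ be the density of $\nu*\mathcal N(0,E_*)$. For fixed $\vartheta$, the exponential Markov inequality over the inputs gives
$$\Pr(\epsilon_t\le E_*+\eta\mid\xi)\le e^{P(E_*+\eta)/2E_*}\,(2\pi E_*)^{P/2}\prod_\mu p_{\nu_\vartheta}(\xi^\mu). \tag{5.1}$$

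We bound the product by the compactness argument of [KW56]. Sub-probability measures are compact in the vague topology, and $p_\nu(\xi)$ is bounded and continuous in $\nu$. For $\nu\ne\nu_*$, the density $p_\nu$ differs from that of $\xi^\mu$, so
$$\mathbb E\log p_\nu(\xi^\mu)<-\tfrac12\log(2\pi e\Delta).$$
By monotone convergence, this strict inequality persists when $p_\nu$ is replaced by its supremum over a small neighbourhood of $\nu$.

Fix an open neighbourhood $\mathcal O$ of $\nu_*$, and cover its complement by finitely many such neighbourhoods. The law of large numbers gives $c>0$, independent of $\eta$, with the following property. With probability tending to one, whenever $\nu_\vartheta\notin\mathcal O$, the right side of (5.1) is at most
$$\exp\{-P\,[\,r(E_*)+c-\eta/2E_*\,]\}.$$

If $E_*<\Delta$, Proposition 4.6 also lets us restrict to $\Sigma>r(E_*+2\eta)P$, up to the set $\Theta^c$. Lemma 4.3 bounds the prior mass of this restriction. If $E_*=\Delta$, no restriction is needed.

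In either case, by Markov's inequality, the networks with $|\epsilon_t-E_*|\le\eta$ and $\nu_\vartheta\notin\mathcal O$ contribute at most
$$\exp\Big\{-P\Big[\frac{E_*}{2T}+\frac72r(E_*)+c-C\eta\Big]\Big\}$$
to $Z$, with probability tending to one. For small $\eta$ this is exponentially smaller than $Z$. Vague convergence to a probability measure is weak convergence, so part 3 follows.

**Part 4.** Here $E_*=E_{\min}$. Part 2 and Proposition 4.6 give $\Sigma\ge(R-o(1))P$, that is, $m\ge(1-o(1))JN/3$.

Hence some level $j=(1-o(1))J$ has $(1-o(1))N/3$ bound clusters. Each has at least three neurons, so all but $o(N)$ of them have exactly three. Their diameter is at most $2\delta_j=D^{-1/3+o(1)}$. ∎

## 6 Discussion and perspectives

The annealed estimate (2.3) alone suggests the volume exponent $\frac12\log(E/\Delta)$, and hence the training error $\min(T,\Delta)$. The effective action of [Ari25] formally gives the same answer when its kernel is replaced by a multiple of the identity.

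Theorem 2.1 shows that this description fails in regime (2.1). A network can memorize there only by binding its neurons, and binding multiplies the exponent by $7/2$. In particular, for $\frac27\Delta<T<\Delta$ the posterior underestimates the noise level and still recovers the teacher in the sense of Theorem 2.2.

The result has four limitations.

1. **Range of sample sizes.** The crossover at $P\asymp ND$ is not covered, and the error bounds decay only logarithmically. The theorems are therefore not a quantitative fit to the random-label simulations of [Ari25], which use $D=50$.
2. **Equilibrium.** We describe the posterior. We do not claim that Langevin dynamics reaches the memorizing phases in reasonable time.
3. **Test error.** Theorem 2.2 identifies its limiting distribution. Rare large errors could make the mean squared test error exceed $2\Delta-E_*$.
4. **Architecture.** The constant $7/2$ relies on the kink of the ReLU. The constant $1/9$ also relies on the Gaussian prior and on $N\asymp D$. The corresponding laws for smooth activations and for deep networks remain open.
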